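# Estimation of a Noisy Interval Map and Its Escape Rate from One Surviving Trajectory

Claude

*Autonomous unpublished manuscript*

## Summary

A noisy dynamical system that is certain to leave an interval may be observed only because it has not yet done so. We ask what one such series reveals, for a smooth scalar map with additive noise, when the interval is known and both the map and the noise density are unknown. Under irreducibility and nondegeneracy conditions, the series determines the map and the shape of the noise density over all survivable shocks, with exactly three families of exceptions. Outside these families it also determines the escape rate, provided that no shock is fatal from every state. Otherwise it determines a sharp lower bound on that rate. Excluding the exceptions and two limiting cases of them, we estimate the map at the minimax rate of ordinary univariate regression. If, in addition, the support of the noise lies strictly inside the range of survivable shocks, we obtain a root-$n$ consistent and asymptotically normal estimator of the escape rate, although no escape is observed.

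*Some key words:* Conditional density function; Escape rate; Identifiability; Nonlinear time series; Quasi-stationarity; Survivorship bias.

## 1 Introduction

Fan, Yao and Tong (1996) estimated the conditional density of a stochastic dynamical system and used it to measure sensitivity to initial values. Their theory assumes stationarity. Their first example, however, a quadratic map with bounded noise, has no stationary distribution: we show in §2.2 that it diverges with probability one. A long series from that model is usable only if it happens to have survived. The same selection affects records of populations that have not died out and of markets that have not closed (Brown, Goetzmann and Ross 1995). Can its effect be removed, and can a survivor tell us how much danger it was in?

It is classical that a Markov chain conditioned on long survival behaves like another, stationary, chain (Darroch and Seneta 1965; Champagnat and Villemonais 2017). Braunsteins, Hautphenne and Minuesa (2022a) showed that standard estimators for branching processes converge to the characteristics of this second chain. Corrected estimators are known for parametric population models (Braunsteins *et al.* 2022b; Hautphenne and Horton 2025; see also Lalovic, Georgiou and Kiss 2026). In the general parametric result of Braunsteins *et al.* (2022b), identifiability from the conditioned chain is an assumption.

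Nonparametric results are available for independent observations. Lewbel and Linton (2002) treated truncated regression. Closest to our identification problem, Zhang *et al.* (2016) showed that additive noise models are largely identifiable under an unknown selection on the response. In their setting the noise density can be exponentially tilted, and the overall probability of selection rescaled, without changing the law of the data. In a time series each response is the next covariate, and we shall see that this can remove both ambiguities.

We have two aims. The first is to classify the smooth first-order models that can be told apart from a surviving series, with no parametric assumption on the map or the noise. The second is to estimate such a model. We show that survival costs nothing in the rate of convergence for the map, and that under a support condition the escape rate is estimable at the parametric rate. To our knowledge, neither problem has been treated before.

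Section 2 describes the surviving series and gives the classification. Section 3 introduces the estimators and states their asymptotic properties. The examples are worked analytically, and all proofs are in the appendix.

## 2 The conditional density of a surviving series

### 2.1 Conditioning on survival

Let

$$X_t=f(X_{t-1})+e_t\qquad(t\ge1),\tag{2.1}$$

where the $e_t$ are independent with density $\phi$ and are independent of $X_0$. Let $S$ be a known compact interval on which $X_0$ has a bounded density $\nu$, and let $\tau$ be the first time that $X_t\notin S$. We observe $X_0,\dots,X_n$ under the law

$$\mathrm{pr}_n:=\mathrm{pr}(\,\cdot\mid\tau>n).$$

By rescaling, and by moving a constant from $f$ into the noise, we take $S=[0,1]$ and $\int_Sf=0$, except in the examples.

Write $K(x,y):=\phi\{y-f(x)\}$ for $x,y\in S$, and let $K_m$ be the $m$th iterate of this kernel on $S$. Put $A:=\{\phi>0\}$, $\ell:=\log\phi$ and

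$$V:=[-\max f,\ 1-\min f].$$

Shocks outside $V$ are fatal from every state, and we call those in $V$ *survivable*. Fix an integer $s\ge4$ and assume the following.

(C1) $f\in C^s(S)$, and $f'\ne0$ almost everywhere.

(C2) $\phi\in C^s(R)$, the set $A$ is an interval, and $\ell$ is not linear on any subinterval of $A$.

(C3) For some $N$, $K_N>0$ on $S^2$.

By Jentzsch's (1912) theorem, the positive continuous kernel $K_N$ has a simple leading eigenvalue with a strictly positive eigenfunction $h$. Since $K$ commutes with $K_N$, we have $Kh=\rho h$ for some $\rho>0$, and hence $h\in C^s(S)$. Therefore

$$q(y|x):=\frac{\phi\{y-f(x)\}\,h(y)}{\rho\,h(x)}\tag{2.2}$$

is a transition density on $S$. Its $N$th iterate is bounded below. By Doeblin's theorem it has a stationary density $\pi\in C^s(S)$, bounded away from zero, and its iterates satisfy

$$|q_m(y|x)/\pi(y)-1|\le Cr^m\qquad(m\ge1)\tag{2.3}$$

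for some $r<1$. Throughout, $c$ and $C$ in inequalities are positive constants that may change from line to line. Let $Q$ be the law of the stationary chain with transition density $q$. The next lemma is standard.

**Lemma 1.** *Under (C1)–(C3), $\rho^{-n}\mathrm{pr}(\tau>n)$ has a positive finite limit. The law of $(X_0,\dots,X_n)$ satisfies $\mathrm{pr}_n\le CQ$. The laws of $(X_k,\dots,X_{n-k})$ under $\mathrm{pr}_n$ and $Q$ differ by at most $Cr^k$ in total variation.*

We call $\lambda:=-\log\rho$ the *escape rate*. It is positive, because (C3) forces $K(x,1)>0$ for some $x$, so that escape can occur.

By Lemma 1, the estimator of Fan, Yao and Tong (1996), under their conditions on kernels and bandwidths, converges at interior points to $q$ rather than to $K$. Their Fisher information measure of sensitivity is $f'(x)^2\,\mathrm{var}\{\ell'(e_1)\}$ for the true system, whereas for $q$ it is

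$$f'(x)^2\,\mathrm{var}_Q[\ell'\{X_1-f(x)\}\mid X_0=x].$$

Without a structure such as (2.1), nothing can be said about $\lambda$. Indeed, for every $0<c<1$ the kernel $cq$ produces the same surviving series.

### 2.2 Examples

**Example 1.** Model (2.9) of Fan, Yao and Tong (1996) has $f(x)=0.23x(16-x)$. Its noise is a scaled sum of 48 uniform variables, with $A=(-4.8,4.8)$. Take $S=[0,16]$, so that $f(S)=[0,14.72]$. Condition (C1) is clear. Condition (C2) holds for $s\le46$, since $\phi$ is a spline whose pieces are nonconstant polynomials.

From any $x\in S$, at least one of the points 4 and 12 can be reached in one step, and $f$ equals 11.04 at both. The second step therefore reaches all of $(6.24,15.84)$. The image of this interval under $f$ contains $[0.6,14.72]$, so the third step reaches all of $S$. Thus (C3) holds with $N=3$.

Now consider the unconditioned chain on the whole line. From $S$ it enters $[0,0.1]$, where $f<0.4$, in three steps with probability bounded below. Outside $S$ we have $f\le0$. In either case a shock below $-2.4$ takes the chain below $-2$, so this happens eventually with probability one. For $x\le-2$ we have $f(x)+4.8\le x-1.48$. Hence $X_t\to-\infty$ almost surely, from every initial value.

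**Example 2.** With standard normal $\epsilon_t$ and $|b|>1$, compare

$$X_t=bX_{t-1}+\epsilon_t,\qquad X_t=(X_{t-1}+\epsilon_t)/b.$$

Since $(y-bx)^2-(by-x)^2=(1-b^2)(y^2-x^2)$, these models have the same $q$ on every interval $S$. One is explosive and the other stable, and their Fisher sensitivities are $b^2$ and 1. Additive noise alone therefore does not guarantee identification.

### 2.3 Identification

Put $\gamma:=\phi/\rho$ and $u:=\log h$, with $h$ scaled so that $\int_Su=0$. For any triple $\theta=(\gamma_\theta,f_\theta,u_\theta)$ with $\int_Sf_\theta=\int_Su_\theta=0$, define

$$q_\theta(y|x):=\gamma_\theta\{y-f_\theta(x)\}\exp\{u_\theta(y)-u_\theta(x)\}.\tag{2.4}$$

We do not require $q_\theta$ to be a density. The true triple $\theta_0=(\gamma,f,u)$ gives $q$, and

$$\lambda=\log\int\gamma(z)\,dz.\tag{2.5}$$

Thus the escape rate appears as the excess mass of $\gamma$, and no eigenvalue problem remains. The exceptional models are as follows.

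(E1) *Random walk.* The function $f(x)-x$ is constant.

(E2) *Normal-type noise and a conic.* On $V$, $\ell(z)=\mathrm{const}-\beta(z-\mu)^2$ with $\beta\neq0$. For some $x_*$ and some $\kappa\notin\{0,1\}$, the following function is constant on $S$:

$$\kappa\{f(x)+\mu-x_*\}^2-(x-x_*)^2.$$

(E3) *Log-gamma-type noise and a matching map.* On $V$, $\ell(z)=\mathrm{const}+\alpha z-\beta e^{kz}$ with $\beta k\ne0$. For some $\eta$ and some $\kappa\ne0$, the function $\beta e^{-kf}+\kappa$ has no zero on $S$, and the following function is constant on $S$:

$$\kappa e^{kx}+\eta x-\alpha f(x)-k^{-1}(\alpha-\eta)\log|\beta e^{-kf(x)}+\kappa|.$$

**Theorem 1.** *Assume (C1)–(C3).*

(a) *Suppose that none of (E1)–(E3) holds. If $\theta$ is a triple of $C^3$ functions with $q_\theta=q$ on $S^2$, then $f_\theta=f$, $u_\theta=u$, and $\gamma_\theta=\gamma$ on $V$.*

(b) *If one of (E1)–(E3) holds, then another model satisfying (C1)–(C3) has the same $q$ but a different pair $(f,\gamma|_V)$.*

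**Remark 1.** In case (a), $q$ determines $\int_V\gamma=\mathrm{pr}(e_1\in V)e^\lambda$. If $\gamma$ vanishes at both ends of $V$, which can also be read from $q$, then $A\subset V$ and $\lambda$ is identified. Otherwise $\lambda>\log\int_V\gamma$, and this bound is sharp. Indeed, for each $0<c<1/\int_V\gamma$ the function $c\gamma|_V$ extends to a density satisfying (C2), which has $\rho=c$ and leaves $\mathrm{pr}_n$ unchanged.

**Remark 2.** Example 2 is a degenerate conic in (E2). Family (E3) also contains a familiar model. The Ricker population model with multiplicative gamma noise has $f(x)=x+b_0-b_1e^x$ on the logarithmic scale. It satisfies (E3) with $k=1$, $\eta=\alpha$ and $\kappa=-\alpha b_1$, on any $S$ where $\beta e^{-f}+\kappa$ has no zero.

## 3 Estimation of the map and the escape rate

### 3.1 Estimators

Let $\Theta$ be the set of triples in (2.4) whose derivatives of orders $0,\dots,s-1$ are bounded by $M$ and Lipschitz with constant $M$. Here $\gamma_\theta$ is defined on $[-M,M+1]$, and $M$ is a fixed, sufficiently large constant. Let $\hat\theta=(\hat\gamma,\hat f,\hat u)$ minimize over $\Theta$

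$$\frac1n\sum_{t=1}^n\Big\{\int_Sq_\theta(y|X_{t-1})^2\,dy-2q_\theta(X_t|X_{t-1})\Big\}.\tag{3.1}$$

This contrast was used for Markov chains by Lacour (2007). It is the squared error of Fan, Yao and Tong (1996), integrated over $y$, with the bandwidth in $y$ sent to zero.

Let $J$ be a compact interval in the interior $V^\circ$ of $V$. In view of (2.5), we wish to estimate

$$\Gamma_J:=\int_J\gamma=\mathrm{pr}(e_1\in J)\,e^\lambda.$$

We remove the bias of $\int_J\hat\gamma$ by a split-sample correction in the manner of Schick (1986).

Let $\mathcal H:=L^2(J)\times L_0^2(S)\times L_0^2(S)$, where the subscript indicates zero integral. For $\xi=(a,b,v)\in\mathcal H$ and $z=y-f_\theta(x)$, the derivative of (2.4), restricted to shocks in $J$, is

$$T_\theta\xi(x,y):=1_J(z)\,e^{u_\theta(y)-u_\theta(x)}\big[a(z)-\gamma_\theta'(z)b(x)+\gamma_\theta(z)\{v(y)-v(x)\}\big].\tag{3.2}$$

The operators $T_\theta:\mathcal H\to L^2(S^2)$ are bounded uniformly over $\Theta$. With $T_\theta^*$ the adjoint, define

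$$\psi_\theta:=T_\theta(T_\theta^*T_\theta)^{-1}(1,0,0),\qquad\text{so that}\quad\langle\psi_\theta,T_\theta\xi\rangle=\int_Ja.\tag{3.3}$$

Put $m=\lfloor(n-1)/2\rfloor$ and split the data into the blocks $(X_0,\dots,X_m)$ and $(X_{m+1},\dots,X_{2m+1})$. From the first block compute $\hat\theta$, and a histogram estimator $\hat\pi$ of $\pi$ with $\lceil n^{1/4}\rceil$ equal cells. Set

$$\hat D(x,y):=\Big\{\psi_{\hat\theta}(x,y)-\int_S\psi_{\hat\theta}(x,y')q_{\hat\theta}(y'|x)\,dy'\Big\}\Big/\hat\pi(x),$$

with $\hat D=0$ if $\hat\pi$ has a zero or the inverse in (3.3) does not exist. Add to $\int_J\hat\gamma$ the mean of $\hat D(X_{t-1},X_t)$ over the second block. Repeat with the blocks interchanged, and let $\hat\Gamma_J$ be the average of the two results. Let $\hat\sigma^2$ be the mean square of the $2m$ values of $\hat D$ used.

### 3.2 Selecting the interval

Call a function *exponential* if it equals $Be^{kz}$ with $B\ne0$, where $k=0$ is allowed. We call $J$ *admissible* if it has the following two properties.

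(i) For every $x\in S$ there is a $y\in(0,1)$, and for every $y\in S$ there is an $x\in(0,1)$, with $y-f(x)\in A\cap J^\circ$.

(ii) If $\ell''$ is exponential on $A\cap J^\circ$, then it is exponential on $A\cap V^\circ$.

Every sufficiently large compact interval in $V^\circ$ is admissible. For (i) this follows from (C1), (C3) and compactness. For (ii), a function that is not exponential on an open interval already fails to be so on some compact subinterval. Any $J$ with $A\subset J\subset V^\circ$ is also admissible.

Our last condition excludes the exceptional models, together with the limiting cases in which two indistinguishable models merge.

(C4) None of (E1)–(E3) holds, even if $\kappa=1$ is allowed in (E2). Moreover, if $\ell$ has the form in (E3), there is no $\eta$ for which the following function is constant:

$$e^{kx}-\alpha(\beta k)^{-1}e^{kf(x)}+\eta\{x-f(x)\}.$$

Unless the noise is of normal or log-gamma type on $V$, (C4) says only that (2.1) is not a random walk.

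### 3.3 Examples (continued)

**Example 1.** Here $V=[-14.72,16]$. Since $\phi$ vanishes on part of $V$, (C4) holds. The interval $J=[-5,5]$ contains $A$, so $\Gamma_J=e^\lambda$. The escape rate can be seen directly in this example. The factors $h$ in (2.2) cancel on the diagonal, and $x-f(x)$ runs from $-7.8$ to 16 on $[6,16]$. Hence

$$\int_6^{16}q(x|x)\{1-f'(x)\}\,dx=e^\lambda .$$

**Example 2.** With normal noise, (C3) holds with $N=1$. Condition (C4) can fail only if the square of $f$ plus some constant is a quadratic polynomial, that is, if $(f+c_0)^2$ is quadratic for some $c_0$. The ambiguity therefore disappears when the linear map is replaced by any polynomial of higher degree, or by the cosine map of Fan, Yao and Tong (1996).

### 3.4 Asymptotic results

Let $\delta_n:=n^{-s/(2s+1)}$. Unlabelled norms are $L^2$ norms, and $\|\theta-\tilde\theta\|$ is the norm in $\mathcal H$. Let $\mathcal F_\epsilon$ be the set of maps with zero integral that lie within $\epsilon$ of $f$ in $C^s(S)$.

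**Theorem 2.** *Assume (C1)–(C4), and let $J$ be admissible. Then, under $\mathrm{pr}_n$,*

$$\|\hat f-f\|+\|\hat\gamma-\gamma\|_{L^2(J)}+\|q_{\hat\theta}-q\|=O_p(\delta_n).$$

*For all small $\epsilon>0$, this holds uniformly as the true map ranges over $\mathcal F_\epsilon$ with $\phi$ fixed. The rate for the map cannot be improved, even if $\phi$ is known: there is a $c>0$ such that, for all large $n$ and every estimator $\check f$,*

$$\sup_{\tilde f\in\mathcal F_\epsilon}\mathrm{pr}_n^{\tilde f}\big(\|\check f-\tilde f\|\ge c\,\delta_n\big)\ge c.$$

**Theorem 3.** *Assume (C1)–(C4), and let $J$ be admissible. Then, under $\mathrm{pr}_n$, $n^{1/2}(\hat\Gamma_J-\Gamma_J)$ is asymptotically normal with mean 0 and variance*

$$\sigma^2=\int_S\mathrm{var}_Q\{\psi_{\theta_0}(x,X_1)\mid X_0=x\}\,\frac{dx}{\pi(x)}\in(0,\infty),$$

*and $\hat\sigma^2\to\sigma^2$ in probability. In particular, if $A\subset J$, then*

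$$n^{1/2}(\log\hat\Gamma_J-\lambda)\xrightarrow{\mathcal L}N(0,\rho^2\sigma^2).$$

**Remark 3.** Since $\lambda\ge\log\Gamma_J$, Theorem 3 gives an asymptotic lower confidence limit for the escape rate whatever the support of the noise. Both one-step sensitivity measures of Fan, Yao and Tong (1996) are constant multiples of $f'(x)^2$ in model (2.1). Their true profile can therefore be recovered, because Theorem 2 and Sobolev interpolation give $\|\hat f'-f'\|=O_p(n^{-(s-1)/(2s+1)})$.

We do not claim that $\sigma^2$ is the smallest attainable variance. Nor have we treated higher-order autoregressions, adaptation to $s$, or the numerical minimization of (3.1).

## Appendix — Proofs

**Proof of Lemma 1.** By (2.2),

$$\nu(x_0)\prod_{t=1}^nK(x_{t-1},x_t)=\rho^nw_0(x_0)w_1(x_n)\,\pi(x_0)\prod_{t=1}^nq(x_t|x_{t-1}),$$

where $w_0=\nu h/\pi$ and $w_1=1/h$ are bounded. Hence $\mathrm{pr}(\tau>n)=\rho^nE_Q\{w_0(X_0)w_1(X_n)\}$, and $d\mathrm{pr}_n/dQ$ is $w_0(X_0)w_1(X_n)$ divided by its mean. That mean is at least $\min w_1\int\nu h>0$. By (2.3), it converges to $E_Qw_0\,E_Qw_1$ at a geometric rate. Also by (2.3), the conditional mean given $X_k,\dots,X_{n-k}$ is $E_Qw_0\,E_Qw_1\{1+O(r^k)\}$. The three assertions follow. ∎

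**Proof of Theorem 1.** (a) Let $Z_x:=\{z\in A:0<z+f(x)<1\}$. By (C3) this is a nonempty open interval, and its ends are continuous in $x$. We shall twice use the following observation.

(∗) *Suppose that $w\{z+t(x)\}=p(x)\ell''(z)$ for $z\in Z_x$ and $x$ near $x_0$, where $p$ and $t$ are $C^1$ and $p(x_0)t'(x_0)\ne0$. Then $\ell''$ is exponential on $Z_{x_0}$.*

Indeed, $\partial_x-t'(x)\partial_z$ annihilates the left side, so $p'\ell''=t'p\,\ell'''$. The solution $\ell''\equiv0$ is excluded by (C2).

Write $\tilde f=f_\theta$, $\Delta=\tilde f-f$, $v=u_\theta-u$ and $\tilde\ell=\log(\rho\gamma_\theta)$. Wherever $q>0$,

$$\ell\{y-f(x)\}-\tilde\ell\{y-\tilde f(x)\}=v(y)-v(x).\tag{A.1}$$

*Case 1: $\Delta$ is constant.* Then $\Delta=0$, and $v\{z+f(x)\}-v(x)$ depends on $z$ alone. Hence

$$f'(x)v'\{z+f(x)\}=v'(x)\qquad(z\in Z_x).\tag{A.2}$$

Differentiating in $z$ gives $f'(x)v''\{z+f(x)\}=0$. By (C3) and (C1), every $y\in(0,1)$ equals $z+f(x)$ for some $x$ with $f'(x)\ne0$ and some $z\in Z_x$. So $v'$ is a constant $\eta$, and (A.2) becomes $\eta(f'-1)=0$. Unless (E1) holds, $v=0$. Then $q_\theta=q$ gives $\gamma_\theta=\gamma$ on $V$.

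*Case 2: $\Delta$ is not constant.* We show that (E2) or (E3) holds. We begin with the mixed derivative of (A.1), a standard way of eliminating marginal factors (Holland and Wang 1987; cf. Zhang *et al.* 2016):

$$f'(x)\ell''(z)=\tilde f'(x)\tilde\ell''\{z-\Delta(x)\}\qquad(z\in Z_x).\tag{A.3}$$

By (C2), $\tilde f'\ne0$ wherever $f'\ne0$. Thus (∗) applies at every $x$ with $f'(x)\Delta'(x)\ne0$, and by (C1) such a point $x_0\in(0,1)$ exists. Using (A.3) again, we find constants $k$ and $B,\tilde B\ne0$ such that, for $x=x_0$,

$$\ell''(z)=Be^{kz}\ \text{ on }Z_x,\qquad\tilde\ell''(z)=\tilde Be^{kz}\ \text{ on }Z_x-\Delta(x).\tag{A.4}$$

Call $x\in(0,1)$ *good* if (A.4) holds with these constants. The good set is relatively closed. Let $U$ be its component containing $x_0$, and put $R:=(B/\tilde B)e^{k\Delta}-1$. Near any good point, (A.3) at one fixed $z$ gives

$$\Delta'=Rf',\qquad\text{and hence}\qquad R'=k(1+R)f'R.\tag{A.5}$$

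Since $R(x_0)\ne0$, the second equation shows that $R$ has no zero on an open interval containing $U$.

Let $x$ be close to some $x_1\in U$, with $f'(x)\ne0$. Then $\Delta'(x)\ne0$, so $\ell''$ is exponential on $Z_x$. Its constants are $B$ and $k$, because $Z_x$ overlaps $Z_{x_1}$. Now (A.3) and (A.5) give the second part of (A.4), so $x$ is good. Such $x$ are dense near $x_1$. Therefore $U$ is open, and $U=(0,1)$.

It follows that $\ell''=Be^{kz}$ on $A\cap V^\circ$. Then $\ell$ is bounded there, and continuity of $\phi$ forces $V\subset A$. So (A.1) holds on all of $S^2$. Note that $w_1(y)+w_2(x)$ has the form $v(y)-v(x)+\mathrm{const}$ if and only if $w_1+w_2$ is constant.

Suppose that $k=0$, and put $\kappa=B/\tilde B\notin\{0,1\}$. Up to additive constants, $\ell=-\beta(z-\mu)^2$ and $\tilde\ell=-\beta(z-\tilde\mu)^2/\kappa$. By (A.5), $\tilde f'=\kappa f'$, so $\tilde f+\tilde\mu-x_*=\kappa(f+\mu-x_*)$ for some $x_*$. The left side of (A.1) is then

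$$\mathrm{const}-\beta(1-\kappa^{-1})\big[(y-x_*)^2-\kappa\{f(x)+\mu-x_*\}^2\big],\tag{A.6}$$

which yields (E2).

Suppose that $k\ne0$. Up to additive constants, $\ell=\alpha z-\beta e^{kz}$ and $\tilde\ell=(\alpha-\eta)z-\tilde\beta e^{kz}$. Integrating (A.5) gives $\tilde\beta e^{-k\tilde f}=\beta e^{-kf}+\kappa$, where $\kappa\ne0$ because $R\ne0$. The left side of (A.1) is then

$$\mathrm{const}+\kappa e^{ky}+\eta y-\alpha f(x)+(\alpha-\eta)\tilde f(x),\tag{A.7}$$

which yields (E3).

(b) Under (E1), take $\tilde f=f$ and $\tilde\ell(z)=\ell(z)+z$. Under (E2) or (E3), define $\tilde f$ and $\tilde\ell$ by the formulae preceding (A.6) or (A.7), choosing $\tilde\mu$ or $\tilde\beta$ so that $\int_S\tilde f=0$. In each case a small multiple of $e^{\tilde\ell}$ on $S-\tilde f(S)$ extends to a density satisfying (C2). The new kernel is a constant multiple of $K(x,y)e^{v(x)-v(y)}$ for some $v$. It satisfies (C3) and has the positive eigenfunction $he^v$, so it gives the same $q$. The ratio $\tilde f'/f'$ is nonzero, so (C1) holds. Finally, $\gamma|_V$ has changed under (E1), and the map has changed in the other two cases. ∎

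The next two lemmas assume (C1)–(C4) and that $J$ is admissible. We write $T_0$ and $\psi_0$ for the values at $\theta_0$, and now set $Z_x:=\{z\in A\cap J^\circ:0<z+f(x)<1\}$. Observation (∗) remains valid.

**Lemma 2.** *The operator $T_0$ is injective.*

*Proof.* If $T_0(a,b,v)=0$, then for almost all $(x,z)$ with $z\in Z_x$,

$$a(z)/\gamma(z)-\ell'(z)b(x)+v\{z+f(x)\}-v(x)=0.\tag{A.8}$$

We first show that $v$ and $b$ have $C^2$ versions on $(0,1)$. Given $y_0\in(0,1)$, admissibility and (C1) provide an $x_0\in(0,1)$ with $f'(x_0)\ne0$ and $y_0-f(x_0)\in Z_{x_0}$. Put $z=y-f(x)$ in (A.8), and integrate against a smooth $\chi(x)$ with integral 1 and support near $x_0$. After the substitution $t=f(x)$, the first term is the convolution of a locally integrable function with a compactly supported $C^2$ function. The second term is $C^2$ in $y$, and the last is constant. So $v$ is $C^2$ near $y_0$.

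Given $x_0\in(0,1)$, (C2) provides a smooth $\chi(z)$ supported in $Z_{x_0}$ with $\int\chi=0$ and $\int\chi\ell'=1$. Integrating (A.8) against it shows that $b$ is $C^2$ near $x_0$.

We may now differentiate (A.8) in $x$ and then in $z$:

$$f'(x)v'\{z+f(x)\}-v'(x)=\ell'(z)b'(x),\tag{A.9}$$

$$f'(x)v''\{z+f(x)\}=\ell''(z)b'(x).\tag{A.10}$$

If $b'\equiv0$, then $b=0$ and (A.9) is (A.2). Since (E1) is excluded, the argument of Case 1 and admissibility give $v=0$. Then $a=0$, because $J\subset V^\circ$.

Otherwise $f'b'\ne0$ at some point $x$. There, (∗) and (A.10) give

$$\ell''(z)=Be^{kz}\ \text{ on }Z_x,\qquad v''(y)=\tilde Be^{ky}\ \text{ on }Z_x+f(x),$$

with $B\tilde B\ne0$. The set of $x\in(0,1)$ where both formulae hold with these constants is relatively closed. Near any of its points, (A.10) gives

$$b'=(\tilde B/B)e^{kf}f'.\tag{A.11}$$

Hence (∗) applies at every nearby point with $f'\ne0$. The overlap of the intervals $Z_x$, together with (A.10), shows that both formulae hold there. The set is therefore open, and equals $(0,1)$. By admissibility $\ell''$ is exponential on $A\cap V^\circ$, and as before $V\subset A$.

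If $k=0$, write $\ell'(z)=B(z-\mu)$ and $v'(y)=\tilde B(y-x_*)$. Then (A.9) and (A.11) give $f'(f+\mu-x_*)=x-x_*$, which is (E2) with $\kappa=1$.

If $k\ne0$, write $\ell'(z)=\alpha-\beta ke^{kz}$, and rescale $(a,b,v)$ so that $v'(y)=ke^{ky}+\eta$. Then $b'=-e^{kf}f'/\beta$, and (A.9) becomes

$$\{(\alpha/\beta)e^{kf(x)}+\eta\}f'(x)=ke^{kx}+\eta.$$

Both conclusions contradict (C4). ∎

**Lemma 3.** *The following hold for $\theta,\tilde\theta\in\Theta$.*

(a) $\big\|1_J\{y-f_\theta(x)\}(q_{\tilde\theta}-q_\theta)-T_\theta(\tilde\theta-\theta)\big\|\le C\|\tilde\theta-\theta\|^{3/2}$.

(b) *If $\|\theta-\theta_0\|$ is small enough, then $\|T_\theta\xi\|\ge c\|\xi\|$ for all $\xi\in\mathcal H$.*

(c) *$\|\psi_\theta-\psi_0\|\to0$ as $\|\theta-\theta_0\|\to0$.*

*Proof.* (a) Let $\tilde\theta-\theta=(a,b,v)$. For functions bounded in $C^3$ on a compact interval, the Gagliardo–Nirenberg inequality gives

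$$\|w\|_{C^1}\le C\|w\|^{4/7}\le C\|w\|^{1/2}.\tag{A.12}$$

For $z\in J$,

$$\gamma_{\tilde\theta}(z-b)=\gamma_\theta(z)+a(z)-\gamma_\theta'(z)b-a'(z)b+O(b^2).$$

Expanding $e^{v(y)-v(x)}$ as well, we bound the function in (a) pointwise by

$$C\big(\|a\|_{C^1(J)}+\|b\|_\infty+\|v\|_\infty\big)\{|b(x)|+|v(x)|+|v(y)|\}.$$

Now apply (A.12).

(b) Let $\|\theta_j-\theta_0\|\to0$, and use the subscript $j$ for $\theta_j$. By (A.12) the components converge in $C^1$, on $J$ or on $S$. For continuous arguments, $T_j\xi\to T_0\xi$ and $T_j^*\psi\to T_0^*\psi$ in $L^2$ by bounded convergence. Uniform boundedness extends this to all $\xi$ and $\psi$.

If (b) fails, there is such a sequence with $\|\xi_j\|=1$ and $T_j\xi_j\to0$. Any weak limit point $\xi$ satisfies $\langle T_0\xi,\psi\rangle=\lim\langle\xi_j,T_j^*\psi\rangle=0$ for every $\psi$. By Lemma 2, $\xi_j=(a_j,b_j,v_j)$ therefore tends weakly to zero.

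The exponential factor in (3.2) is bounded away from zero. Dropping it, we have $F_{1j}+F_{2j}+F_{3j}\to0$ in $L^2(S^2)$, where $z=y-f_j(x)$ and

$$F_{1j}=1_J(z)a_j(z),\quad F_{2j}=-1_J(z)\{\gamma_j'(z)b_j(x)+\gamma_j(z)v_j(x)\},\quad F_{3j}=1_J(z)\gamma_j(z)v_j(y).$$

We show that these three terms are asymptotically orthogonal, by a compactness argument of the kind used for additive models (Breiman and Friedman 1985). If $p_j$ and $\tilde p_j$ tend weakly to zero and $k_j$ converges in $L^2$, then

$$\iint k_j(t,t')\,p_j(t)\,\tilde p_j(t')\,dt\,dt'\to0,\tag{A.13}$$

since the product $p_j(t)\tilde p_j(t')$ tends weakly to zero. In the coordinates $(x,z)$ this gives $\langle F_{1j},F_{2j}\rangle\to0$. In the coordinates $(x,y)$ it gives $\langle F_{2j},F_{3j}\rangle\to0$.

In $\langle F_{1j},F_{3j}\rangle$, the integral over $y$ is bounded uniformly in $x$ and $j$. By (C1) it therefore suffices to treat $x$ in a closed interval on which $f'\ne0$. The image of Lebesgue measure on this interval under $f_j$ has a density $w_j$ that converges boundedly almost everywhere. In the coordinates $(z,y)$ the integral has the form (A.13), with kernel $\gamma_j(z)w_j(y-z)$. So it also tends to zero.

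Consequently $F_{1j}\to0$ and $F_{2j}\to0$. Since $J$ is a compact subset of $V^\circ$, the measure of $\{x:z+f_j(x)\in S\}$ is bounded below for $z\in J$ and large $j$. Hence $\|F_{1j}\|\ge c\|a_j\|$.

For each $x\in S$, the Gram matrix of $\gamma$ and $\gamma'$ on $J\cap\{S-f(x)\}$ is positive definite, by (C2) and admissibility. It is continuous in $x$, and the corresponding matrices for $\theta_j$ converge to it uniformly. Hence $\|F_{2j}\|\ge c(\|b_j\|+\|v_j\|)$ for large $j$. This contradicts $\|\xi_j\|=1$.

(c) The operators $G_\theta=T_\theta^*T_\theta$ converge strongly to $G_0$, and by (b) their inverses are uniformly bounded near $\theta_0$. Since $G_\theta^{-1}-G_0^{-1}=G_\theta^{-1}(G_0-G_\theta)G_0^{-1}$, the inverses also converge strongly, which gives (c). ∎

**Proof of Theorem 2.** *Upper bound.* By Lemma 1 we may work under $Q$. Let $P$ be the law of $(X_0,X_1)$, and let $P_n$ be the empirical law of consecutive pairs. By (2.3), the pairs form a stationary, uniformly ergodic chain. For such a chain and bounded $F$, Bernstein's inequality holds in the form

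$$Q\{|(P_n-P)F|>t\}\le2\exp\{-cnt^2/(PF^2+t\|F\|_\infty)\},\tag{A.14}$$

where $c$ depends only on the mixing time (Paulin 2015, §3).

Let $F_\theta(X_{t-1},X_t)$ be the summand of (3.1) minus its value at $\theta_0$. Then

$$PF_\theta=\iint\pi(x)(q_\theta-q)^2\ge c\|q_\theta-q\|^2,\qquad PF_\theta^2\le C\|q_\theta-q\|^2.$$

The $F_\theta$ are uniformly bounded, and are Lipschitz in $\theta$ for the supremum norm. Their $t$-entropy in that norm is therefore at most $Ct^{-1/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

By (A.14), for a class of at most $e^H$ functions with $H\ge1$, $PF^2\le t^2$ and $\|F\|_\infty\le B$, the expected maximum of $|(P_n-P)F|$ is at most $C\{t(H/n)^{1/2}+BH/n\}$. Take supremum-norm nets of $\{F_\theta:\|q_\theta-q\|\le\delta\}$ at radii $2^{-i}\delta$ $(i\ge0)$. Apply the bound to the first net with $t=C\delta$ and $B=C$, and to the $i$th links with $t=B=C2^{-i}\delta$. Summing over $i$ gives

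$$E\sup_{\|q_\theta-q\|\le\delta}|(P_n-P)F_\theta|\le C\big(\delta^{1-1/(2s)}n^{-1/2}+\delta^{-1/s}n^{-1}\big).$$

At $\delta=2^j\delta_n$ with $j\ge0$, the right side is at most $C2^j\delta_n^2$. Since $P_nF_{\hat\theta}\le0$, the event $2^{j-1}\delta_n<\|q_{\hat\theta}-q\|\le2^j\delta_n$ forces the supremum to exceed $c4^j\delta_n^2$. That event thus has probability at most $C2^{-j}$, and $\|q_{\hat\theta}-q\|=O_p(\delta_n)$.

The set $\Theta$ is compact in $C^3$. By Theorem 1(a), $\|\theta-\theta_0\|$ is therefore small whenever $\|q_\theta-q\|$ is. Lemma 3(a, b) then gives

$$\|\tilde\theta-\theta\|\le C\|q_{\tilde\theta}-q_\theta\|\tag{A.15}$$

whenever $q_\theta$ and $q_{\tilde\theta}$ are both close to $q$. This proves the rate.

For uniformity, consider nonnegative continuous kernels $L$ uniformly close to $K$. They satisfy $L_N\ge c$. Their normalized left and right positive eigenfunctions are therefore uniformly bounded above and below, and the constants in (2.3) and Lemma 1 are uniform. By (2.3), $\rho$ is a simple, isolated and dominant eigenvalue of $K$ on $L^2(S)$. So the leading eigenvalue $\rho(L)$ and its eigenfunctions are analytic in $L$, for the operator norm, near $K$ (Kato 1976, Ch. VII).

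It follows that, for $M$ large, the triples of all maps in $\mathcal F_\epsilon$ lie in $\Theta$, and their transition densities approach $q$ as $\epsilon\to0$. The entropy argument and (A.15) then apply with the same constants.

*Lower bound.* Let $L_0$ and $L_1$ be the kernels of $f_0,f_1\in\mathcal F_\epsilon$, and put $L=(L_0L_1)^{1/2}$. For each of these kernels, the integral of $\nu$ times the $n$-fold product lies between fixed positive multiples of the $n$th power of the leading eigenvalue. The Hellinger affinity of the two conditioned laws is therefore at least

$$c\big[\rho(L)\big/\{\rho(L_0)\rho(L_1)\}^{1/2}\big]^n.$$

Now $L=\tfrac12(L_0+L_1)-\tfrac12(L_0^{1/2}-L_1^{1/2})^2$. Near $K$, the second derivative of $\log\rho(\cdot)$ is bounded for the operator norm, and hence for the $L^2(S^2)$ norm. Its first derivative is integration against a product of bounded eigenfunctions, and so is bounded for the $L^1(S^2)$ norm. Thus

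$$\log\rho(L)-\tfrac12\log\{\rho(L_0)\rho(L_1)\}\ge-C\|L_0-L_1\|^2-C\|L_0^{1/2}-L_1^{1/2}\|^2\ge-C\|f_0-f_1\|^2,$$

because the square root of a nonnegative $C^2$ function is locally Lipschitz.

Take $p=\lceil n^{1/(2s+1)}\rceil$ disjoint, rescaled copies of a smooth bump with zero integral, inside a closed interval where $f'\ne0$. Give them width of order $p^{-1}$ and height a small multiple of $\epsilon p^{-s}$. Adding any subset of them to $f$ gives a map in $\mathcal F_\epsilon$. Two such maps that differ in one bump are at squared distance of order $1/n$, so their affinity is bounded below.

By Assouad's lemma (Tsybakov 2009, Theorem 2.12), any estimator of the subset makes at least $cp$ errors on average, for some subset. It makes at most $p$ errors, so it makes at least $cp/2$ with probability at least $c/2$. Apply this to the subset whose map is nearest to $\check f$. Since $p/n$ is of order $\delta_n^2$, the lower bound follows. ∎

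**Proof of Theorem 3.** We first work under $Q$. Define

$$\bar\psi(x):=\int_S\psi_0(x,y)q(y|x)\,dy,\qquad D(x,y):=\{\psi_0(x,y)-\bar\psi(x)\}/\pi(x).$$

Then $PD=0$ and $PD^2=\sigma^2<\infty$. By (2.3), every square integrable $F$ satisfies

$$\mathrm{var}(P_mF)\le C\,PF^2/m.\tag{A.16}$$

The variances of the histogram heights therefore sum to $O(n^{-1/2})$, and their bias is $O(n^{-1/4})$. Hence $\|\hat\pi-\pi\|_\infty=O_p(n^{-1/4})$. With Theorem 2 and Lemma 3(c), this gives $\|\hat D-D\|=o_p(1)$ and

$$P\hat D=\iint\frac{\pi}{\hat\pi}\,\psi_{\hat\theta}\,(q-q_{\hat\theta})=\langle\psi_{\hat\theta},q-q_{\hat\theta}\rangle+O_p(n^{-1/4}\delta_n).$$

The function $\psi_{\hat\theta}$ vanishes unless $y-\hat f(x)\in J$. So Lemma 3(a) and (3.3) yield

$$\langle\psi_{\hat\theta},q-q_{\hat\theta}\rangle=\int_J(\gamma-\hat\gamma)+O_p(\delta_n^{3/2}).$$

Since $\delta_n\le n^{-4/9}$, both remainders are $o_p(n^{-1/2})$. Thus

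$$\int_J\hat\gamma+P\hat D=\Gamma_J+o_p(n^{-1/2}).\tag{A.17}$$

Let $P_m'$ be the empirical law of the pairs in the second block. If the blocks were independent, then conditioning on the first, (A.16) and Markov's inequality would give

$$(P_m'-P)(\hat D-D)=o_p(n^{-1/2}),\qquad P_m'(\hat D-D)^2=o_p(1).\tag{A.18}$$

The actual joint law of the blocks has the bounded density $q(X_{m+1}|X_m)/\pi(X_{m+1})$ with respect to the product law. So (A.18) holds under $Q$. Combining (A.17) and (A.18), and averaging over the two orders of the blocks, we obtain

$$n^{1/2}(\hat\Gamma_J-\Gamma_J)=n^{-1/2}\sum_{t=1}^nD(X_{t-1},X_t)+o_p(1).$$

The ergodic theorem and (A.18) also give $\hat\sigma^2\to\sigma^2$ in probability.

The summands are stationary, ergodic, square integrable martingale differences, so the right side tends in law to $N(0,\sigma^2)$ (Billingsley 1961). Removing $\lceil\log n\rceil$ terms from each end of the sum changes it by $o_p(1)$. By Lemma 1, all the $o_p(1)$ terms remain $o_p(1)$ under $\mathrm{pr}_n$, and the shortened sum has the same limit law. If $A\subset J$, then $\Gamma_J=1/\rho$, and the delta method gives the last assertion of the theorem.

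It remains to show that $\sigma^2>0$. Otherwise $\psi_0(x,y)=\bar\psi(x)$ almost everywhere on $\{q>0\}$. We apply (3.3) in several directions.

The directions $(0,0,v)$ give $\iint\bar\psi(x)q(y|x)\{v(y)-v(x)\}\,dx\,dy=0$ for all $v$. So $\bar\psi$ is invariant under $q$, and (2.3) gives $\bar\psi=c_0\pi$. The direction $(\gamma,0,0)$ gives $c_0=\Gamma_J>0$. Hence $\psi_0\ne0$ almost everywhere on $\{q>0\}$, which forces $A\cap V^\circ\subset J$. As $A$ is an interval, $A\subset J$.

Since $\gamma'=0$ outside $A$, the directions $(0,b,0)$ show that

$$\frac{\pi(x)}{h(x)}\int_S\gamma'\{y-f(x)\}h(y)\,dy$$

is constant in $x$. The direction $(\gamma',0,0)$ shows that this constant is zero. Differentiating $Kh=\rho h$ now gives $h'=0$. The vanishing integral then says that $\gamma(1-t)=\gamma(-t)$ for all $t\in f(S)$.

By (C3), some $t_0\in f(S)$ has $1-t_0\in A$, and hence $-t_0\in A$. Put $t_1=-\inf A$. Since $A\subset J\subset V^\circ$, we have $t_0<t_1<\max f$, so $t_1\in f(S)$. But $\gamma(-t_1)=0$, whereas $1-t_1\in(-t_1,1-t_0)\subset A$. This contradiction completes the proof. ∎
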